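\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\imp}{\operatorname{imp}}

\begin{document}

\title[The Worst-Case Cost of Strategyproofness and Efficiency]{The Worst-Case Cost of Strategyproofness and Efficiency in the School Choice Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
No strategyproof and Pareto efficient school choice mechanism always treats every student as well as the Student Optimal Stable Mechanism (SOSM). We determine how many students must lose in the worst case. We consider $m$ schools with $q$ seats each, and $mq$ students who have strict preferences and may declare schools unacceptable. Our results hold for almost all priority structures as $m\to\infty$, uniformly in $q$. Every strategyproof, ex post efficient mechanism, randomized or not, leaves an expected share of at least $1/2-o(1)$ of the students strictly worse off than SOSM, at some preference profile where the SOSM outcome is itself efficient. The constant is optimal: it is attained by random serial dictatorship, which ignores priorities. If efficiency is required only with probability $p$, the optimal constant is $p/2$. The constant remains $1/2$ when strategyproofness and efficiency hold only up to a vanishing error, although the SOSM outcome at the bad profile need then not be efficient. For deterministic, group strategyproof, efficient mechanisms the worst-case share is $1-O(\log m/m)$.
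\end{abstract}

\maketitle

\section{Introduction}
\label{S:Introduction}

A school district that assigns seats by deferred acceptance respects all priorities and gives families no reason to misreport. It pays for this in efficiency, since some students may all gain by trading their seats. A district that wants to recover these gains has to answer a question from every family: will our child do at least as well as before?

Aksoy, Azzam, Coppersmith, Glass, Karaali, Zhao and Zhu \cite{AACGKZZ} make this question their standard of fairness. They take the outcome of the Student Optimal Stable Mechanism (SOSM) as a baseline and call a matching \emph{reasonably fair} if nobody falls below it. Their Trading Adjusted Deferred Acceptance Mechanism (TADAM) is efficient and reasonably fair, but it can be manipulated. Top Trading Cycles (TTC) is efficient and strategyproof, but they show by examples that it can push students below the baseline. By a theorem of Kesten \cite{Ke10}, no mechanism has all three properties.

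Kesten's theorem says that one student must lose at one preference profile. It leaves room for a strategyproof and efficient mechanism that always protects nearly everybody. Such a mechanism would have all the information it needs, since it knows the priorities and can compute the baseline from the reports. We show that for almost all priority structures in a large district, the best worst-case guarantee is that half of the students are protected. A lottery that never looks at the priorities already achieves this.

In \S\S\ref{SS:Notation} and \S\S\ref{SS:Background} we fix the model and review earlier work, and in \S\S\ref{SS:Criterion} we state our results. In \S\ref{S:Gates} we build a family of markets in which a student's report largely decides how good a school SOSM gives her, and in which no strategyproof and efficient mechanism can act on that part of the report. In \S\ref{S:Harm} we draw the consequences. In \S\ref{S:Coalitions} we use a different argument to show that a deterministic efficient mechanism that also resists coalitions can harm almost everybody. Two estimates on random priorities are left to the appendix.

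\subsection{Notation and terminology}
\label{SS:Notation}

Let $I$ be a set of $n$ students and $S$ a set of $m$ schools, each with $q$ seats. Except in the example of \S\S\ref{SS:Example}, we assume $n=mq$. We fix an order on $S$, the \textbf{standard order}. A \textbf{matching} $M$ gives each student $i$ an option $M[i]\in S\cup\{\emptyset\}$, with at most $q$ students at each school. Here $\emptyset$ means being unassigned. The students at a school are its \textbf{holders}, and the school is \textbf{full} if it has $q$ of them.

Student $i$ has a strict preference $\succ_i$ over the options. We describe it by her \textbf{list} $P_i$ of acceptable schools, best first; the other schools come after $\emptyset$, in the standard order. A \textbf{top set} of $P_i$ consists of all options at least as good as some given option. A \textbf{profile} is a family $\bP=(P_i)_{i\in I}$. A \textbf{priority structure} gives each school $s$ a strict order $\succ_s$ on $I$.

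A matching $M'$ \textbf{dominates} $M$ if every student likes $M'$ at least as much as $M$ and some student likes it more. An undominated matching is \textbf{efficient}. In an efficient matching nobody holds an unacceptable school, and any school that a student prefers to her assignment is full. Let $\imp(M)$ be the largest number of students who strictly gain in a single matching that dominates $M$, with $\imp(M)=0$ if $M$ is efficient.

The matching $M$ \textbf{violates the priority} of $i$ if some school $s\succ_i M[i]$ has a holder $j$ with $i\succ_s j$. It is \textbf{stable} if it violates no priority, nobody holds an unacceptable school, and any school that a student prefers to her assignment is full. The SOSM outcome $M^*$ is computed by student-proposing deferred acceptance. It is stable, and every student likes it at least as much as any other stable matching \cite{GaSh62,AbSo03}.

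Fix a priority structure. A \textbf{mechanism} $\cM$ assigns to each profile $\bP$ a random matching $\cM(\bP)$. It may depend on the priority structure in any way. It is \textbf{$\delta$-strategyproof} if
\[
\Pr\bigl(\cM(\bP)[i]\in X\bigr)\ \ge\ \Pr\bigl(\cM(P_i',\bP_{-i})[i]\in X\bigr)-\delta
\]
for all $\bP$, $i$, $P_i'$ and all top sets $X$ of $P_i$. It is \textbf{strategyproof} if this holds with $\delta=0$.\footnote{For deterministic mechanisms this is the usual notion. In general it says that truth telling maximizes expected utility for every utility function consistent with the list. Every lottery over deterministic strategyproof mechanisms qualifies.} SOSM is strategyproof \cite{DuFr81,Ro82}.

A mechanism is \textbf{efficient with probability $p$} if at every profile its outcome is efficient with probability at least $p$. When $p=1$ we simply call it \textbf{efficient}. It is \textbf{$\delta$-efficient} if $\Ex\,\imp(\cM(\bP))\le\delta n$ at every profile.

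A statement holds for \textbf{almost all priority structures} if the proportion of priority structures for which it holds tends to $1$ as $m\to\infty$, uniformly in $q\ge1$. This covers both one-seat schools and schools whose size is very large compared with their number.

\subsection{Background}
\label{SS:Background}

Abdulkadiro\u{g}lu and S\"onmez \cite{AbSo03} proposed SOSM and TTC for school choice. Kesten \cite{Ke10} proved that no strategyproof and efficient mechanism dominates SOSM, and that none selects a stable and efficient matching whenever there is one. Abdulkadiro\u{g}lu, Pathak and Roth \cite{AbPaRo09} proved the first of these statements without the efficiency assumption. Erdil \cite{Er14}, Alva and Manjunath \cite{AlMa19} and P\'apai \cite{Pa26} extended it further. From this line of work we borrow the idea of comparing a list with a longer or shorter version of itself. A recent impossibility theorem for another guarantee met by SOSM appears in \cite{MB26}. These results show that a guarantee fails for somebody, and they do not determine for how many.

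Among strategyproof and efficient mechanisms with one-seat schools, TTC has minimal priority violations in the sense of Abdulkadiro\u{g}lu, Che, Pathak, Roth and Tercieux \cite{ACPRT20}; see also \cite{DoEh22}. Che and Tercieux \cite{ChTe26} show that the advantage of TTC over a lottery nevertheless vanishes in a large random market. They suggest that strategyproofness and efficiency may leave little room for priorities to matter. Our results establish a worst-case form of this suggestion for all such mechanisms. In \cite{ChTe19} the same authors reconcile asymptotic versions of efficiency, stability and incentives in a model with random preferences. Theorem \ref{T:Robust} shows that approximation gives no such escape from our bound if the guarantees must hold at every profile.

In \textbf{random serial dictatorship} (RSD) the students choose seats one at a time, in a uniformly random order. It is strategyproof and efficient. Bhalgat, Chakrabarty and Khanna \cite{BCK11} proved that an expected share $1/2-o(1)$ of the agents do at least as well under RSD as under any given benchmark matching. The positive half of our main theorem is thus essentially theirs. They also show that $1/2$ is optimal when the benchmark is arbitrary and hidden from the mechanism. That argument does not apply to SOSM, which the mechanism can compute, and against which TADAM protects everybody. Our lower bound has to come from incentives.

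\subsection{An evaluation criterion and the main results}
\label{SS:Criterion}

We measure the distance from reasonable fairness by counting students.

\begin{definition}
Student $i$ is \textbf{harmed} by a matching $M$ if $M^*[i]\succ_i M[i]$. The \textbf{harm} $h(\cM,\bP)$ is the expected share of the $n$ students who are harmed by $\cM(\bP)$.
\end{definition}

A mechanism is reasonably fair exactly when its harm is always zero. Our main result is the following.

\begin{theorem}
\label{T:Main}
Let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For almost all priority structures the following holds for every $p\in[0,1]$. If $\cM$ is strategyproof and efficient with probability $p$, then there is a profile $\bP$ at which the SOSM outcome is efficient and
\[ h(\cM,\bP)\ \ge\ \frac p2-\varepsilon. \]
\item[(b)] For every priority structure, the mechanism that runs RSD with probability $p$ and SOSM otherwise is strategyproof, is efficient with probability $p$, and has harm at most $p/2$ at every profile.
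\end{enumerate}
\end{theorem}

At the profile in (a), stability and efficiency are not in conflict. The loss is forced by what the mechanism must do at other profiles. One might hope to avoid it by tolerating a few unrealized trades and small gains from manipulation. This does not help.

\begin{theorem}
\label{T:Robust}
For every $\varepsilon>0$ there is a $\delta>0$ such that, for almost all priority structures, every $\delta$-strategyproof and $\delta$-efficient mechanism $\cM$ has a profile $\bP$ with $h(\cM,\bP)\ge 1/2-\varepsilon$.
\end{theorem}

If we count priority violations instead, nearly everybody is affected.

\begin{theorem}
\label{T:Envy}
Let $\varepsilon>0$. For almost all priority structures, every strategyproof and efficient mechanism has a profile at which the SOSM outcome is efficient and the mechanism violates the priorities of at least $(1-\varepsilon)n$ students in expectation.
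\end{theorem}

These three theorems assume neither symmetry nor nonbossiness. Our last result concerns a smaller class. A deterministic mechanism is \textbf{group strategyproof} if no set of students can misreport so that none of its members loses and one of them gains.

\begin{theorem}
\label{T:Group}
For almost all priority structures, every deterministic, group strategyproof and efficient mechanism has a profile at which every list has at most two schools, the SOSM outcome is efficient, and all but at most $11q\lceil 24\ln m\rceil$ students get their first choice under SOSM but not under the mechanism. In particular the harm at this profile is $1-O(\log m/m)$.
\end{theorem}

\section{Claims and gates in the school choice problem}
\label{S:Gates}

We begin with an example that isolates the main idea. In \S\S\ref{SS:Market} we describe the general construction. We then study how SOSM behaves in it (\S\S\ref{SS:SOSM}) and how efficient mechanisms behave in it (\S\S\ref{SS:Efficient}).

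\subsection{An example}
\label{SS:Example}

The problem $SCP_1$ has $2r$ one-seat schools $s_1,\dots,s_r,t_1,\dots,t_r$ and $r^2$ students $i_{ab}$, where $1\le a,b\le r$. School $s_a$ ranks $i_{a1},\dots,i_{ar}$ above all other students. The lists are
\[
SCP_1:\qquad i_{ab}:\ s_1\succ\cdots\succ s_{a-1}\succ s_{a+1}\succ\cdots\succ s_r\succ t_b .
\]
Take any strategyproof and efficient mechanism. There are only $2r$ seats, so some student $i_{ab}$ gets a seat with probability at most $2/r$.

Suppose she adds $s_a$ to the end of her list. No efficient matching gives her $s_a$. Indeed, she prefers $t_b$, which would be either empty or held by a student $i_{cb}$ with $c\ne a$, and that student prefers $s_a$ to $t_b$. By strategyproofness, the longer list does not raise her chance of getting a school on the original list. So she still gets a seat with probability at most $2/r$.

Now suppose she lists $s_a$ alone. She must get it with probability at most $2/r$, since otherwise this report would be a profitable lie when the longer list is true. Yet $s_a$ is now her first choice, and she has the highest priority among all who list it. SOSM gives it to her with certainty.

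The school $t_b$ acts as a gate that stops her from using her priority at $s_a$. The example harms only one student, however. To harm half of them at once, we need many layers of this structure, with gates that take up few of the seats.

\subsection{Description of the market}
\label{SS:Market}

Fix an integer $L\ge2$, and put
\[
r=L^3,\qquad z=\lceil 8r\ln(2L^2)\rceil,\qquad g=\lceil m/r\rceil,\qquad b=\lfloor m/L\rfloor-g .
\]
We assume that $m\ge L^6$ and $m\ge L^3(z+2)$. Then
\begin{equation}
\label{E:Sizes}
b-z\ \ge\ \frac mL-\frac{2m}{L^3}\ \ge\ \frac m{2L},\qquad\qquad \sqrt n\le \frac n{L^3}.
\end{equation}

We make the following choices without looking at the priorities. Divide the students into $g$ \textbf{teams} of at most $rq$ students each. Choose disjoint sets $S_1,\dots,S_L$ of $b$ schools each. For each team $T$ and each $\ell\le L$, choose a further school $t_{T,\ell}$, called a \textbf{gate}, with all gates distinct. \textbf{Level $\ell$} consists of $S_\ell$ and the $g$ gates $t_{T,\ell}$. It has at most $n/L$ seats. Let $V_\ell$ be the union of levels $1,\dots,\ell$.

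Next choose for each school $s$ an initial segment of its priority order, and call the students in that segment \textbf{favored} at $s$. We say that $s$ is a \textbf{claim} of $i$ if $i$ is favored at $s$ and fewer than $q/2$ of the other members of her team are favored at $s$.

\begin{definition}
A priority structure is \textbf{$L$-rich} if the initial segments can be chosen so that, for every $\ell$ and every $Z\subseteq S_\ell$ with $|Z|\ge z$, at most $n/L^2$ students have no claim in $Z$.
\end{definition}

\begin{prop}
\label{P:Rich}
For each fixed $L$, almost all priority structures are $L$-rich.
\end{prop}

The proof is in the appendix. Until the end of \S\ref{S:Harm}, all lower bounds refer to a fixed $L$-rich priority structure and such a choice of segments.

For a student $i$, let $C_i^\ell$ be the set of her claims in $S_\ell$. Let $N_i^\ell$ be the set of schools in $S_\ell$ where she is not favored, and let $t_i^\ell$ be the gate of her team at level $\ell$. Inside a list, each of these sets is written in the standard order. For $D\subseteq\{1,\dots,L\}$, define
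\[
P_i(D)=(B^1,B^2,\dots,B^L),\qquad
B^\ell=\begin{cases}(C_i^\ell,\ N_i^\ell,\ t_i^\ell)&\text{if }\ell\in D,\\ (N_i^\ell,\ t_i^\ell)&\text{if }\ell\notin D.\end{cases}
\]
We call these lists \textbf{ordinary}. The set $D$ records the levels at which the student wants her claims. We also need the \textbf{probing} lists
\[
Q_i^\ell=(N_i^1,\,t_i^1,\ \dots,\ N_i^\ell,\,t_i^\ell,\ C_i^1,\dots,C_i^\ell),\qquad 1\le\ell\le L,
\]
which play the part of the lengthened list in $SCP_1$. A profile is \textbf{admissible} if every list is ordinary or probing. Finally, put
\[
X_i^\ell=\bigcup_{k\le\ell}\bigl(N_i^k\cup\{t_i^k\}\bigr),\qquad W_i^\ell=X_i^\ell\cup C_i^1\cup\dots\cup C_i^\ell .
\]
The acceptable schools of $P_i(D)$ that lie in $V_\ell$ form a top set of $P_i(D)$. This top set contains $X_i^\ell$ and is contained in $W_i^\ell$. The set $W_i^\ell$ is a top set of $Q_i^\ell$.

\subsection{Claims and SOSM}
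\label{SS:SOSM}

\begin{prop}
\label{P:SOSMEfficient}
If all lists are ordinary, then $M^*$ is efficient.
\end{prop}

\begin{proof}
For a school $s$ on the list of $i$, define the key $\kappa_i(s)=(\ell,c,s)$. Here $\ell$ is the level of $s$, and $c$ is $1$, $2$ or $3$ according as $s\in C_i^\ell$, $s\in N_i^\ell$ or $s=t_i^\ell$. Order keys lexicographically, and put $\kappa_i(\emptyset)=\infty$. Keys increase along every list.

Suppose that $s\succ_i M^*[i]$ and that $j$ holds $s$. If $s\in C_i^\ell$, stability forces $j$ to be favored at $s$. Since $j$ lists $s$, we get $s\in C_j^\ell$. If $s\in N_i^\ell$, the second entry of $\kappa_j(s)$ is at most $2$. If $s$ is a gate, the two keys agree. In every case
\[ \kappa_j(M^*[j])\le\kappa_i(s)<\kappa_i(M^*[i]). \]

Now suppose that $M$ dominates $M^*$. Every student whose assignment changes gains strictly. Among these students choose $i$ with $\kappa_i(M^*[i])$ smallest. The school $M[i]$ is full under $M^*$, so one of its holders must move. That holder has a smaller key, a contradiction.
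\end{proof}

We now draw a profile at random. Write $P_i^\theta=P_i(\{\theta,\theta+1,\dots,L\})$, and fix $\rho\in[0,L^{-2}]$. In the \textbf{$\rho$-profile} each student $i$ independently draws $\theta_i$ uniformly from $\{1,\dots,L\}$. Independently of this, she has the list $P_i^{\theta_i}$ with probability $1-\rho$ and the list $Q_i^{\theta_i}$ with probability $\rho$. We call her ordinary or probing accordingly. An ordinary student is \textbf{unlucky} if $M^*[i]\notin V_{\theta_i}$.

\begin{prop}
\label{P:Unlucky}
In the $\rho$-profile the expected number of unlucky students is at most $5n/L$.
\end{prop}

\begin{proof}
Let $U_\ell$ be the set of ordinary students with $\theta_i\le\ell$ and $M^*[i]\notin V_\ell$. Put $u_\ell=|U_\ell|$ and $u_0=0$. Let $n_\ell$ be the number of ordinary students with $\theta_i=\ell$, and let $R_\ell$ be the number of probing students assigned to $S_\ell$ by $M^*$.

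Suppose that $u_\ell>n/L^2$. By richness, fewer than $z$ schools of $S_\ell$ fail to be a claim of some member of $U_\ell$. Members of $U_\ell$ list their claims in $S_\ell$ and prefer them to their assignments. By stability, at least $b-z$ schools of $S_\ell$ are therefore full of favored students. An ordinary student who holds a school of $S_\ell$ where she is favored has $\theta_i\le\ell$. So at least $(b-z)q-R_\ell$ ordinary students with $\theta_i\le\ell$ are assigned to $S_\ell$.

Each of these students, and each member of $U_\ell$, either belongs to $U_{\ell-1}$ or has $\theta_i=\ell$. Hence, whether or not $u_\ell>n/L^2$,
\[
u_\ell\le\max\Bigl\{\frac n{L^2},\ u_{\ell-1}+n_\ell+R_\ell-(b-z)q\Bigr\}.
\]
Writing $x^+=\max\{x,0\}$, we obtain by induction
\[
u_\ell\le\frac n{L^2}+\sum_{k=1}^LR_k+\sum_{k=1}^L\bigl(n_k-(b-z)q\bigr)^+ .
\]
The first sum has expectation at most $\rho n\le n/L^2$. Each $n_k$ is binomial, with mean at most $n/L$ and standard deviation at most $\sqrt n$. By \eqref{E:Sizes}, each term of the second sum has expectation at most $3n/L^3$. Thus $\Ex u_\ell\le5n/L^2$. Every unlucky student lies in some $U_\ell$, so summing over $\ell$ finishes the proof.
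\end{proof}

\subsection{Gates and efficient mechanisms}
\label{SS:Efficient}

A probing student who is given one of her claims can always trade it for a seat at a gate. The next proposition shows that many such trades can be made at the same time.

\begin{prop}
\label{P:Gate}
Let $M$ be any matching at an admissible profile. Let $Y$ be the set of students $i$ who have a probing list $Q_i^k$ and satisfy $M[i]\in W_i^k\setminus X_i^k$. Then $\imp(M)\ge|Y|/(2r)$. In particular, $Y$ is empty if $M$ is efficient.
\end{prop}

\begin{proof}
For a gate $t=t_{T,\ell}$, let $Y_t$ consist of the members of $Y$ in team $T$ who hold a school of $S_\ell$. These sets partition $Y$. Each member of $Y_t$ holds one of her claims and prefers $t$ to it. Select $\min\{|Y_t|,\lceil q/2\rceil\}$ members of $Y_t$. Since $|Y_t|\le rq$, this is at least $|Y_t|/(2r)$ students.

For a selected student $i$, call a seat of $t$ \emph{usable} unless it is held by a teammate who is favored at $M[i]$. Since $M[i]$ is a claim of $i$, more than $q/2$ seats are usable. So we can move the selected students, one after another, to distinct usable seats.

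Suppose that $i$ displaces a student $j$. If $j$ finds $t$ unacceptable, leave her unassigned. Otherwise $j$ is in team $T$, and she is not favored at $M[i]$. Then $M[i]\in N_j^\ell$, and every admissible list of $j$ that contains $t$ puts $N_j^\ell$ before $t$. In this case give $j$ the seat that $i$ has left.

Everybody who moves gains strictly. The moves made for different gates involve different students and different seats, so they can all be made together.
\end{proof}

Under SOSM, a student who starts asking for her claims at level $\theta$ nearly always reaches that level. Strategyproofness and efficiency remove this dependence completely.

\begin{theorem}
\label{T:Independence}
Let $\cM$ be strategyproof and efficient. Fix a student $i$ and admissible lists for the other students. For each $\ell$, the probability that $i$ is assigned to $V_\ell$ when she reports $P_i(D)$ does not depend on $D$.
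\end{theorem}

\begin{proof}
Let $\pi(R,X)$ be the probability that $i$ is assigned to $X$ when she reports $R$. Let $X_D$ be the set of acceptable schools of $P_i(D)$ in $V_\ell$, so that $X_i^\ell=X_{\varnothing}\subseteq X_D\subseteq W_i^\ell$. Then
\[
\pi(P_i(\varnothing),X_i^\ell)\le\pi(P_i(D),X_D)\le\pi(Q_i^\ell,W_i^\ell)=\pi(Q_i^\ell,X_i^\ell)\le\pi(P_i(\varnothing),X_i^\ell).
\]
Each inequality is strategyproofness for the list on its right, and the equality is Proposition \ref{P:Gate}. So all the terms are equal. By efficiency, $i$ is assigned to $V_\ell$ under $P_i(D)$ exactly when she is assigned to $X_D$.
\end{proof}

\section{Strategyproof mechanisms and the SOSM baseline}
\label{S:Harm}

We prove the lower bounds on harm in \S\S\ref{SS:Lower} and the matching upper bound in \S\S\ref{SS:RSD}. We turn to priority violations in \S\S\ref{SS:Envy}.

\subsection{How many students must be harmed}
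\label{SS:Lower}

Theorem \ref{T:Main}(a) and Theorem \ref{T:Robust} both follow from one inequality. Fix a mechanism $\cM$ and a number $\rho\in[0,L^{-2}]$. Let $\pi_i(R,X)$ be the probability that $i$ is assigned to $X$ when she reports $R$ and the other lists are drawn as in the $\rho$-profile. Put
\[
w_i(\ell)=\pi_i\bigl(Q_i^\ell,\ W_i^\ell\setminus X_i^\ell\bigr),\qquad w(\ell)=\frac1n\sum_{i\in I}w_i(\ell).
\]

\begin{prop}
\label{P:Master}
If $\cM$ is $\delta$-strategyproof and $\bP$ is the $\rho$-profile, then
\[
\Ex\,h(\cM,\bP)\ \ge\ \frac12-\frac1L\sum_{\ell=1}^L\Bigl(1-\frac\ell L\Bigr)w(\ell)-\frac6L-2\rho-2\delta .
\]
\end{prop}

\begin{proof}
The acceptable schools of $P_i^\ell$ in $V_\ell$ form the top set $X_i^\ell\cup C_i^\ell$. Put
\[ a_i(\ell)=\pi_i\bigl(P_i^\ell,\ X_i^\ell\cup C_i^\ell\bigr),\qquad a(\ell)=\frac1n\sum_{i\in I}a_i(\ell). \]
We first show that a student must have about this chance of reaching $V_\ell$, whatever her value of $\theta$.

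Let $\theta\le\ell$. The acceptable schools of $P_i^\theta$ in $V_\ell$ form a top set that contains $X_i^\ell\cup C_i^\ell$. Since she could report $P_i^\ell$,
\begin{equation}
\label{E:Early}
\pi_i(P_i^\theta,V_\ell)\ge a_i(\ell)-\delta .
\end{equation}

Let $\theta>\ell$. A student whose true list is $Q_i^\ell$ could report $P_i^\ell$, so $\pi_i(Q_i^\ell,W_i^\ell)\ge a_i(\ell)-\delta$. Hence $\pi_i(Q_i^\ell,X_i^\ell)\ge a_i(\ell)-w_i(\ell)-\delta$. Now $X_i^\ell$ is a top set of $P_i^\theta$, and a student with that list could report $Q_i^\ell$. Therefore
\begin{equation}
\label{E:Late}
\pi_i(P_i^\theta,V_\ell)\ge a_i(\ell)-w_i(\ell)-2\delta .
\end{equation}

The set $V_\ell$ has at most $\ell n/L$ seats. Since the lists are independent, the expected number of ordinary students assigned to it is $(1-\rho)nx$, where
\[ x=\frac1{nL}\sum_{i\in I}\sum_{\theta=1}^L\pi_i(P_i^\theta,V_\ell)\le1 . \]
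So $x\le\ell/L+\rho$. Substituting \eqref{E:Early} and \eqref{E:Late}, we find
\begin{equation}
\label{E:Capacity}
a(\ell)\le\frac\ell L+\Bigl(1-\frac\ell L\Bigr)w(\ell)+\rho+2\delta .
\end{equation}

An ordinary student who is neither unlucky nor harmed is assigned to the top set $X_i^{\theta_i}\cup C_i^{\theta_i}$, because her SOSM school lies in that set. By Proposition \ref{P:Unlucky},
\[
1-\Ex\,h(\cM,\bP)\le\rho+\frac5L+\frac1L\sum_{\ell=1}^La(\ell).
\]
The result follows from \eqref{E:Capacity}, since the average of $\ell/L$ is $\frac12+\frac1{2L}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Main}(a)]
Choose $L\ge\max\{2,6/\varepsilon\}$. By Proposition \ref{P:Rich} we may assume that the priority structure is $L$-rich. Take $\rho=\delta=0$. The profiles in the definition of $w_i(\ell)$ are admissible, so Proposition \ref{P:Gate} gives $w_i(\ell)\le1-p$. The average of $1-\ell/L$ is less than $1/2$. Hence
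\[ \Ex\,h(\cM,\bP)\ge\frac12-\frac{1-p}2-\frac6L\ge\frac p2-\varepsilon . \]
Some profile of positive probability has at least this harm. All its lists are ordinary, so its SOSM outcome is efficient by Proposition \ref{P:SOSMEfficient}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Robust}]
Choose $L\ge\max\{2,10/\varepsilon\}$, and assume again that the priority structure is $L$-rich. Take $\rho=L^{-2}$ and $\delta=L^{-6}$. Apply Proposition \ref{P:Gate} to the outcome of $\cM$ at the $\rho$-profile. This gives
\[
\frac{\rho n}L\sum_{\ell=1}^Lw(\ell)=\Ex|Y|\le2r\,\Ex\,\imp(\cM(\bP))\le2r\delta n .
\]
So the average of the $w(\ell)$ is at most $2r\delta/\rho=2/L$. By Proposition \ref{P:Master}, the expected harm is at least $1/2-8/L-2L^{-2}-2L^{-6}\ge1/2-10/L$. Some profile has at least this harm.
\end{proof}

These proofs use the incentive constraints only on average over the lists of the other students. They therefore also apply when truth telling is merely an ordinal Bayesian Nash equilibrium for the $L^{-2}$-profile. In particular, for $L>20$ and an $L$-rich priority structure, truth telling is not such an equilibrium under TADAM, however the trading cliques are chosen.\footnote{The equilibrium statement for TADAM in \cite{AACGKZZ} assumes symmetric information about the schools of each quality class. Here students know the priorities, so that assumption does not hold.}

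\subsection{The guarantee of a lottery}
\label{SS:RSD}

For completeness we give a continuous-time version of the argument of \cite{BCK11}.

\begin{proof}[Proof of Theorem \ref{T:Main}(b)]
The mechanism is a lottery over strategyproof mechanisms, RSD is efficient, and SOSM harms nobody. It remains to show that RSD has harm at most $1/2$.

Number the seats of each school, and let students prefer lower numbers within a school. Represent $M^*$ by distinct seats $c_i$ for the students whom it assigns. Run RSD by letting each student $i$ choose at an independent uniform time $y_i\in[0,1]$. Let $\tau_i$ be the time at which $c_i$ is taken, and let $\tau_i'$ be that time in the run without $i$. Each of these is defined to be $1$ if the seat is never taken or if $M^*[i]=\emptyset$.

At every moment, each seat taken in the run without $i$ is also taken in the full run. This follows by induction on the choices: a seat chosen in the run without $i$ is, in the full run, either already taken or still the chooser's favorite. Thus $\tau_i'\ge\tau_i$.

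If $y_i<\tau_i'$, then $i$ is not harmed. Since $y_i$ is independent of $\tau_i'$, she is unharmed with probability at least $\Ex\tau_i'\ge\Ex\tau_i$. The values $\tau_i$ that are less than $1$ are the choosing times of distinct students, so $\sum_i\tau_i\ge\sum_iy_i$. The expected number of unharmed students is therefore at least $n/2$.
\end{proof}

\subsection{Priority violations}
\label{SS:Envy}

\begin{proof}[Proof of Theorem \ref{T:Envy}]
Let $L$ be large and let the priority structure be $L$-rich. Put $\sigma=L^{-1/3}$ and $K=\lceil L^{2/3}\rceil$. Give student $i$ the list $P_i(D_i)$, where each level belongs to each $D_i$ independently with probability $\sigma$. The SOSM outcome is always efficient, by Proposition \ref{P:SOSMEfficient}.

Let $\theta_i=\min D_i$, and let $\lambda_i$ be the level of the school that the mechanism gives to $i$. We put $\theta_i=\infty$ if $D_i$ is empty and $\lambda_i=\infty$ if $i$ is unassigned. By Theorem \ref{T:Independence}, $\lambda_i$ is independent of $D_i$.

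A student who holds a school of $S_\ell$ where she is favored has $\ell\in D_i$. So the expected number of such students is at most $\sigma\sum_i\Pr(\lambda_i=\ell)\le\sigma n/L$. Call a school of $S_\ell$ \emph{closed} if it is full of favored students, and \emph{open} otherwise. The expected number of closed schools in $S_\ell$ is at most $\sigma m/L$. Call level $\ell$ \emph{bad} if $S_\ell$ has fewer than $z$ open schools. By Markov's inequality and \eqref{E:Sizes}, each level is bad with probability at most $2\sigma$.

Suppose that $\lambda_i>\theta_i$ and that $i$ has an open claim $s$ in $S_{\theta_i}$. She prefers $s$ to her assignment, so $s$ is full. It then has a holder who is not favored, and the priority of $i$ is violated. Every student whose priority is not violated therefore belongs to one of three groups.
\begin{itemize}
\item Students with $\lambda_i\le\theta_i$. They have $\theta_i>K$ or $\lambda_i\le K$, so their expected number is at most $ne^{-\sigma K}+Kn/L$.
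\item Students for whom $\theta_i$ is a bad level. The number $k_\ell$ of students with $\theta_i=\ell$ is binomial, so $\Ex[k_\ell\mathbf 1_{\{\ell\text{ is bad}\}}]\le2\sigma\,\Ex k_\ell+\sqrt n$. The expected size of this group is at most $2\sigma n+n/L^2$.
\item Students for whom $\theta_i$ is a level that is not bad, but who have no open claim in $S_{\theta_i}$. By richness there are at most $n/L^2$ of them for each level, and at most $n/L$ in all.
\end{itemize}
For large $L$ the three bounds add up to at most $\varepsilon n$. Some profile of positive probability then has the required property, and Proposition \ref{P:Rich} completes the proof.
\end{proof}

\section{Mechanisms that resist coalitions}
\label{S:Coalitions}

In the coalitions of Huang \cite{Hu06} and of \cite{AACGKZZ}, accomplices change their lists at no cost to themselves so that other students gain. SOSM admits such coalitions. Group strategyproof mechanisms, among them TTC and the serial dictatorships, rule them out. For one-seat schools, the structure of efficient group strategyproof mechanisms is described in \cite{Pa00,PyUn17}. We do not need that description. In \S\S\ref{SS:Transitive} we prove directly, for any $q$, the one property that we use, and in \S\S\ref{SS:GroupProof} we deduce Theorem \ref{T:Group}.

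Throughout this section $\cM$ is deterministic, group strategyproof and efficient.

\subsection{Changes of lists that preserve the outcome}
\label{SS:Transitive}

We use the standard \textbf{monotonicity} property \cite{Pa00,Ta01}. Suppose that $\cM(\bP)=M$, and that every option preferred to $M[i]$ under $P_i'$ is also preferred to it under $P_i$, for each $i$. Then $\cM(\bP')=M$. To see this, change one list at a time. Strategyproofness keeps the assignment of that student fixed. If another student's assignment changed, the two of them could manipulate at one of the two profiles.

Fix a matching $M$. Let $E=(E_i)_{i\in I}$ be a family of sets $E_i\subseteq S\setminus\{M[i]\}$. We call $E$ \textbf{supported} if $\cM$ returns $M$ when each student $i$ lists the schools of $E_i$, followed by $M[i]$ if that is a school. By monotonicity the order within $E_i$ does not matter, and shrinking the sets keeps a family supported. We write $E+(i,s)$ and $E-(i,s)$ for the families obtained by adding $s$ to $E_i$ and by removing it.

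\begin{prop}
\label{P:Transitive}
Let $E$ be supported. If $t\in E_k$, $M[j]=t$ and $s\in E_j$, then $E+(k,s)$ is supported.
\end{prop}

\begin{proof}
Fix $j$, $t$ and $s$. No student $i$ with $t\in E_i$ holds $s$, since she and $j$ could trade. Let
\[ A(E)=\{i: t\in E_i,\ s\notin E_i\}. \]
If the proposition fails, choose a counterexample $(E,k)$ with $A=A(E)$ as small as possible. Clearly $k\in A$.

Represent $E$ by a profile $\bP$ in which every student with $s\in E_i$ lists $s$ first, and every member of $A$ lists $t$ first. For $i\in A$, let $\bP^i$ be the profile in which $i$ inserts $s$ immediately after $t$, and let $M^i=\cM(\bP^i)$. If $M^i[i]\ne s$, then deleting $s$ again preserves the outcome, so $M^i=M$ and $E+(i,s)$ is supported.

\underline{Step 1}: \emph{$M^i[i]=s$ for every $i\in A$.} For $i=k$ this holds because $E+(k,s)$ is not supported. If it failed for some $i\ne k$, then $E+(i,s)$ would be supported, with a smaller set $A$. By minimality $E+(i,s)+(k,s)$ would be supported, and so would $E+(k,s)$.

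\underline{Step 2}: \emph{$M^i[i']=t$ for all distinct $i,i'\in A$.} Otherwise, deleting $t$ from the list of $i'$ in $\bP^i$ preserves the outcome $M^i$. But $E-(i',t)$ is supported and has a smaller set $A$. By minimality $E-(i',t)+(i,s)$ is supported, so that outcome is $M$. This contradicts Step 1.

\underline{Step 3}: \emph{$A=\{k\}$.} Suppose that $i,i'\in A$ are distinct, and let both insert $s$ after $t$. By Step 2, this profile arises from $\bP^i$ by a change below the assignment of $i'$. Its outcome is therefore $M^i$. By symmetry its outcome is also $M^{i'}$. This is impossible, since $M^i[i]=s$ and $M^{i'}[i]=t$.

\underline{Step 4}: Under $M^k$, student $k$ holds $s$ and prefers $t$. By efficiency $t$ has $q$ holders, all of whom list $t$ and none of whom prefers $s$ to $t$. By Step 3, every student $i\ne k$ with $t\in E_i$ lists $s$ first. The only other candidates are the at most $q$ holders of $t$ under $M$, and one of them, $j$, also lists $s$ first. So there are at most $q-1$ possible holders, a contradiction.
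\end{proof}

\subsection{Harming almost everybody}
\label{SS:GroupProof}

Put $d=\lceil24\ln m\rceil$. We make a new choice of favored students, consisting of about the top half of each priority order. The following is proved in the appendix.

\begin{prop}
\label{P:Balanced}
For almost all priority structures, one can choose an initial segment of favored students at each school with the following property. Whenever $A\subseteq I$ and $Z\subseteq S$ satisfy $|A|\ge dq$ and $|Z|\ge d$, the proportion of favored pairs in $A\times Z$ lies strictly between $1/4$ and $3/4$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{T:Group}]
Choose favored students as in Proposition \ref{P:Balanced}. Let every student list, in the standard order, the schools where she is \emph{not} favored. Let $M$ be the outcome of $\cM$, and let $E_i$ be the set of schools that $i$ prefers to $M[i]$. By monotonicity $E$ is supported. Under $M$, nobody holds a school where she is favored.

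Fewer than $dq$ students are unassigned. Otherwise, since $n=mq$, at least $d$ schools would have an empty seat. By Proposition \ref{P:Balanced} some unassigned student would list one of them, contrary to efficiency.

Call $s$ a \emph{target} of $k$ if $k$ is favored at $s$ and there is a student $j$ with $M[j]\in E_k$ and $s\in E_j$. By repeated use of Proposition \ref{P:Transitive}, the family stays supported when we add all targets of all students.

We claim that every set $B$ of at least $10dq$ assigned students has a member with a target in $M[B]=\{M[i]:i\in B\}$. The set $M[B]$ has at least $10d$ schools. Let $Z_1$ be the first $4d$ of them in the standard order, and let $Z_2$ be the next $2d$. Let $B'$ consist of the members of $B$ who hold later schools, so that $|B'|\ge4dq$. If $k\in B'$ is not favored at $t\in Z_2$, then $t\in E_k$.

By Proposition \ref{P:Balanced}, fewer than $d$ schools of $Z_2$ have fewer than $dq$ unfavored students in $B'$. So there are more than $d$ schools of $Z_2$, each of which lies in $E_k$ for at least $dq$ students $k\in B'$. These schools are full, so together they have more than $dq$ holders. By Proposition \ref{P:Balanced}, one such holder $j$ is unfavored at $d$ or more schools of $Z_1$, and these schools lie in $E_j$. Apply Proposition \ref{P:Balanced} once more, to these schools and to the students $k\in B'$ with $M[j]\in E_k$. We find a favored pair $(k,s)$. Then $s\in M[B]$ is a target of $k$, which proves the claim.

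Now let $A$ be any set of students, and let $\Gamma(A)$ be the set of all their targets. At most $q|\Gamma(A)|$ members of $A$ hold a school in $\Gamma(A)$. By the claim, fewer than $10dq$ members hold a school outside $\Gamma(A)$. Fewer than $dq$ are unassigned. Hence
\[ |A|\le q|\Gamma(A)|+11dq . \]
By the deficiency form of Hall's theorem, we can give a target $s_k$ to all but at most $11dq$ students $k$, using each school at most $q$ times.

Let each of these students list $s_k$ and then $M[k]$. Let every other student $i$ list only $M[i]$. Entries equal to $\emptyset$ are omitted. This profile comes from a supported family, so $\cM$ returns $M$, and no student $k$ gets $s_k$.

Consider deferred acceptance at this profile. The only favored students who list a school $s$ are the at most $q$ students with $s_k=s$. They apply to it first and are never rejected, so $M^*[k]=s_k$. Finally, every student assigned by $M^*$ has her first choice, and no unassigned student lists a school with an empty seat. Thus $M^*$ is efficient.
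\end{proof}

\section{Conclusion}
\label{S:Conclusion}

The coalitions and cliques of \cite{AACGKZZ} improve on SOSM without harming anybody, and they give up strategyproofness to do so. Our results measure the cost of keeping it. For almost all priority structures in a large district, a strategyproof and efficient mechanism can guarantee the SOSM baseline to about half of the students in expectation, and no use of the priorities raises this share. A district that wants efficiency only with probability $p$ can do no better asymptotically, in the worst case, than to toss a coin between RSD and SOSM. If the efficient mechanism must be deterministic and group strategyproof, the guaranteed share tends to zero.

These conclusions have limits. The priorities are typical, but the preferences are chosen adversarially, and we make no prediction about the harm in any actual district. Some disagreement among the schools is necessary: if they all share one priority order, SOSM is a serial dictatorship and is always efficient. Our proofs also require very many schools when $\varepsilon$ is small, and we have not optimized this dependence.

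One class of mechanisms remains between our two bounds. For deterministic mechanisms that are efficient and strategyproof, but not group strategyproof, we have proved a worst-case harm of at least $1/2-o(1)$. We do not know whether any of them keeps the harm bounded away from $1$.

\appendix

\section{Proofs of Propositions \ref{P:Rich} and \ref{P:Balanced}}

Give each pair $(i,s)$ an independent uniform score in $[0,1]$, and let each school rank the students by increasing score. This produces a uniformly random priority structure. The students whose score at a school is below a given threshold form an initial segment of its order.

We use Hoeffding's inequality \cite{Ho63}. If $\Sigma$ is a sum of $k$ independent random variables with values in $[0,c]$ and $x>0$, then each of the events $\Sigma\ge\Ex\Sigma+x$ and $\Sigma\le\Ex\Sigma-x$ has probability at most $\exp(-2x^2/(kc^2))$.

\begin{proof}[Proof of Proposition \ref{P:Rich}]
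Let $i$ be favored at $s$ if her score there is at most $1/(4r)$. The expected number of her teammates who are favored at $s$ is at most $q/4$. By Markov's inequality, this number is less than $q/2$ with probability at least $1/2$, independently of her own score. So $s$ is a claim of $i$ with probability at least $1/(8r)$. For different schools these events are independent.

Fix a set $Z$ of $z$ schools. Student $i$ has no claim in $Z$ with probability at most $e^{-z/(8r)}\le1/(2L^2)$. The number of such students is a sum of $g\le2m/r$ independent variables with values in $[0,rq]$, one for each team. It therefore exceeds $n/L^2$ with probability at most
\[
\exp\Bigl(-\frac{n^2}{2L^4gr^2q^2}\Bigr)\le\exp\Bigl(-\frac m{4L^7}\Bigr).
\]
There are at most $m^z$ choices of $Z$, and the property for sets of size $z$ implies it for larger sets. The priority structure thus fails to be $L$-rich with probability at most $m^z\exp(-m/(4L^7))$. This bound does not depend on $q$ and tends to $0$.
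\end{proof}

\begin{proof}[Proof of Proposition \ref{P:Balanced}]
Let $i$ be favored at $s$ if her score there is at most $1/2$. By averaging over subsets, it suffices to consider $|A|=dq$ and $|Z|=d$. For one such pair of sets, the proportion of favored pairs lies outside $(1/4,3/4)$ with probability at most
\[ 2\exp(-d^2q/8)\le2m^{-3dq}. \]
The number of such pairs of sets is
\[ \binom{mq}{dq}\binom md\le\Bigl(\frac{em}d\Bigr)^{dq}m^d\le m^{2dq}. \]
So the property fails with probability at most $2m^{-dq}\le2m^{-d}$, which tends to $0$ uniformly in $q$.
\end{proof}

\end{document}
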